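# ADMM-based distributed MPC for continuous-time nonlinear systems: stability with any number of iterations under a large penalty and fast sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bestler and Graichen proved exponential stability of a distributed model predictive control (DMPC) scheme based on the alternating direction method of multipliers (ADMM). They assume that ADMM converges linearly, that the optimal solution depends regularly on the state, and that sufficiently many iterations are performed. This paper proves stability of the same scheme without these three hypotheses. The problem data must be twice continuously differentiable with global derivative bounds, the stage cost strongly convex in the control, and the terminal cost a strict control Lyapunov function. For a large penalty, a short sampling time and an initialization with sufficiently low merit value, every positive number of iterations per step is stabilizing. For input-affine systems, the result covers all states whose optimal cost lies below the level of the terminal region. For other systems it is local. A modified scheme with a fixed number of iterations admits arbitrary sampling times.

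## 1 Introduction

In cooperative DMPC, a network of agents jointly solves an optimal control problem (OCP) at every sampling instant. Each iteration of the distributed solver costs communication. It is therefore important to know how early the solver can be stopped without losing stability.

Bestler and Graichen [1] studied this question for state-coupled nonlinear systems in continuous time, with ADMM as the solver. Their Theorems 2 and 3 give exponential stability for a sufficiently strict stopping criterion or sufficiently many iterations. Besides a control Lyapunov function (CLF) as terminal cost, they assume a twice continuously differentiable optimal cost, Lipschitz feedback laws, a Lipschitz saddle point, bounded iterates, and linear or R-linear convergence of ADMM [1, Assumptions 2–6]. These properties are hard to verify and can fail for nonconvex OCPs.

Later work avoids the convergence assumption by changing the solver. Stomberg et al. [2] apply ADMM to the quadratic subproblems of a discrete-time OCP. They obtain local stability under second-order and complementarity conditions, with enough inner iterations and an initialization near the optimum. Pierer von Esch et al. [3, 4] use a sensitivity-based method with sufficiently many iterations. The most recent result [4] needs a short horizon and Lipschitz dependence of the optimal solution on the state. The cooperative scheme in [5] can be stopped at any iteration, but each agent needs the plantwide model.

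For nonconvex ADMM itself, local convergence is known in finite dimensions [6]. Nonlocal results typically rely on a smooth block [7] or an outer loop [8]. In continuous time, [9] shows convergence to first-order conditions for certain system classes with a central coordinator. Stationary points, however, need not be stabilizing [10].

This contribution removes Assumptions 2–6 of [1] together with the lower bound on the iteration number. The ADMM iteration and the warm start are unchanged. Under Assumptions 1 and 2 below, which concern only the problem data, one iteration per step suffices if the penalty $\rho$ is large, the product $\rho\Delta t$ with the sampling time is small, and an initial merit value lies below a given level. The horizon is arbitrary, and optimal solutions need not be unique. The admissible level approaches that of the terminal region for input-affine systems and is small otherwise. With an optimal initialization in this region, the closed-loop cost does not exceed the initial optimal cost, as for exact centralized MPC. Since the assumptions on the data are stronger than in [1] and $\rho$ and $\Delta t$ are restricted, the result does not formally contain the theorems of [1].

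Several known ideas enter the proof. Merit functions that add iterate differences to the augmented Lagrangian appear in [11], and the residual estimate extends the monotonicity argument of He and Yuan [12] for convex problems. Stability through descent instead of optimality goes back to [13], and joint Lyapunov functions for plant and optimizer are used in [14]. The sign of the Hamiltonian is a classical tool for exact receding horizon control [15]. The new elements are a merit function for ADMM with nonlinear dynamics and a moving initial state, and an approximate conservation law for the Hamiltonian along unconverged iterates.

Section 2 states the problem, and Section 3 recalls the ADMM scheme. Section 4 contains the stability results. Section 5 gives an example that violates the hypotheses of [1], and Section 6 concludes the paper. The lemmas are proved in the appendix.

The Euclidean norm and its induced norms are written $|\cdot|$. For functions on $[0,T]$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2$, and $\|\cdot\|_\infty$ is the supremum norm. As in [1], plant variables are underlined.

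## 2 System description and assumptions

### 2.1 Problem formulation

The plant consists of the subsystems
$$\dot{\underline x}_i=f_i\big(\underline x_i,\underline u_i,[\underline x_j]_{j\in\mathcal N_i}\big),\qquad \underline u_i\in U_i,\qquad i=1,\dots,N,\tag{1}$$
where $\mathcal N_i$ contains the neighbors that influence subsystem $i$. The stacked form is $\dot{\underline x}=F(\underline x,\underline u)$ with $\underline u\in U=\prod_iU_i$. For an initial state $\xi$, the centralized OCP is
$$\min_u\ J(u;\xi)=V(x(T))+\int_0^Tl(x,u)\,d\tau\quad\text{s.t.}\quad \dot x=F(x,u),\quad x(0)=\xi,\quad u(\tau)\in U,\tag{2}$$
with $V=\sum_iV_i(x_i)$ and $l=\sum_il_i(x_i,u_i)$. Its infimum is denoted by $J^*(\xi)$. The sampling instants are $t_k=k\Delta t$, and $\underline x_k=\underline x(t_k)$.

### 2.2 Standing assumptions

**Assumption 1.** *The sets $U_i$ are compact and convex and contain $0$. The functions $f_i,l_i,V_i$ are twice continuously differentiable and vanish at the origin. There are $m,M,\nu>0$ such that, for all $i$:*

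*(a) $l_i\ge m(|x_i|^2+|u_i|^2)$, $\partial^2l_i/\partial u_i^2\succeq mI$ and $V_i\ge0$, and the Hessians of $l_i$ and $V_i$ are bounded by $M$;*

*(b) the first and second derivatives of $f_i$ are bounded by $M$ for all states and all $u_i\in U_i$;*

*(c) subsystem $i$ influences at most $\nu$ other subsystems.*

Remark 1 explains how to obtain (b) by truncation. Let $\chi\in[0,M]$ be a common bound on $\partial^2f_i/\partial u_i^2$ over the domain in (b). For input-affine systems, which include both examples of [1], one takes $\chi=0$.

**Assumption 2.** *There are $\beta,\varepsilon>0$ such that*
$$\min_{u\in U}\big[l(x,u)+\nabla V(x)^{\mathsf T}F(x,u)\big]\le-\varepsilon|x|^2\qquad\text{whenever }V(x)\le\beta.\tag{3}$$

The CLF condition in [1] is (3) with $\varepsilon=0$. If $V$ satisfies that condition, then for every $a>0$ the terminal cost $(1+a)V$ satisfies (3) on the same set with $\varepsilon=am$.

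Both assumptions hold throughout. A *constant* is a positive number that depends only on $(T,m,M,\nu,\beta,\varepsilon)$. In particular, constants do not depend on $\rho$, $\Delta t$ or $N$. The constants $c$ and $C$ may change from line to line.

## 3 Decomposition and ADMM scheme

### 3.1 Decomposition

Agent $i$ replaces the states of its neighbors by local copies $v_i$. With $y=(x,v)$, the stacked decoupled dynamics read
$$\dot x=f(y,u),\qquad x(0)=\xi.\tag{4}$$
The decision variable $w=(u,v)$ ranges over the set $\mathcal W$ of $L^2$ functions with $u(\tau)\in U$. The cost in (2), evaluated along (4), is written $J(w;\xi)$.

Let $\hat Ez=[[z_j]_{j\in\mathcal N_i}]_i$ and $Ez=(z,\hat Ez)$. Then $F(x,u)=f(Ex,u)$ and $|E|^2\le1+\nu$. The consistency constraint $y=Ez$ leads to the augmented Lagrangian
$$J_\rho(w,z,\mu;\xi)=J(w;\xi)+\langle\mu,Ez-y\rangle+\tfrac\rho2\|Ez-y\|^2.\tag{5}$$
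Vectors of the same dimension as $y$ are partitioned accordingly, for instance $\mu=(\mu_x,\mu_v)$.

### 3.2 Distributed solution by ADMM

Given $\xi$ and $z^-,\mu^-\in L^2$, one ADMM iteration computes
$$\begin{aligned}
w&=\arg\min_{w\in\mathcal W}J_\rho(w,z^-,\mu^-;\xi),\\
z&=(E^{\mathsf T}E)^{-1}E^{\mathsf T}(y-\mu^-/\rho),\\
\mu&=\mu^-+\rho(Ez-y).
\end{aligned}\tag{6}$$
The minimization splits into $N$ local OCPs, and the updates need only neighbor-to-neighbor communication. Every iteration yields $E^{\mathsf T}\mu=0$. The initial multiplier is also required to have this property, so $E^{\mathsf T}\mu^-=0$ throughout. The outcome of (6), together with its input data, is called an *iterate*.

In MPC step $k$, the scheme of [1] proceeds as follows.

1. Set $\xi=\underline x_k$. Take $(z,\mu)$ from the previous step without a time shift, or from an initialization $(z^0,\mu^0)$ if $k=0$.
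2. Perform $q_k\ge1$ iterations (6).
3. Apply $\underline u(t_k+\tau)=u(\tau)$ for $\tau\in[0,\Delta t)$, where $u$ belongs to the last iterate.

The finite numbers $q_k$ may be chosen by any rule. As in [1], the local OCPs are solved exactly and computation time is neglected.

## 4 Distributed MPC stability

The analysis in [1] measures the distance of the iterates from the optimal solution. Here this distance is replaced by a merit function of the current iterate alone.

### 4.1 Preliminaries

The residuals of an iterate are
$$r=y-Ez,\qquad s=E(z-z^-),\qquad R=\rho\big(\|r\|^2+\|s\|^2\big)=\rho\|y-Ez^-\|^2.\tag{7}$$
The last identity holds because $E^{\mathsf T}r=0$. Since $y-Ex=r-Er_x$, one has pointwise
$$|y-Ex|+|\dot x-F(x,u)|\le C|r|.\tag{8}$$
With the Hamiltonian $H(y,u,\lambda)=l(x,u)+\lambda^{\mathsf T}f(y,u)$, the adjoint state of the local OCPs is defined by
$$\dot\lambda=-H_x+g_x,\qquad\lambda(T)=\nabla V(x(T)),\qquad g=\mu^-+\rho(Ez^--y).\tag{9}$$
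Subscripts on $H$ denote partial gradients. Abbreviate $J=J(w;\xi)$ and $L=J_\rho(w,z,\mu;\xi)$. The merit function is
$$\Phi=L+KR+\theta\ln(1+R/\eta).\tag{10}$$
The term $KR$ compensates for the multiplier ascent. The logarithm keeps $R$ in a range where the penalty dominates the nonconvexity.

**Lemma 1.** *There are constants $K,\theta,\eta,c_1$ and $\rho_1\ge2$ such that the following holds for all $\rho\ge\rho_1$ with*
$$\alpha_\rho=\min\Big\{\Big(1-\frac1\rho\Big)\beta,\ \frac{c_1}{\chi^2\rho}\Big\},\tag{11}$$
*where the second entry is omitted if $\chi=0$. Every iterate satisfies*
$$(1-\rho^{-1})J+R\le\Phi\le(1+\rho^{-1})J+CR,\qquad\|x\|_\infty^2\le C\Phi.\tag{12}$$
*If $\Phi\le\alpha_\rho$ and $\rho|\delta\xi|^2\le c_1\alpha_\rho$, then the next iteration with initial state $\xi+\delta\xi$ has a unique solution. Its merit value satisfies*
$$\Phi^+\le\Phi-\tfrac18R+\lambda(0)^{\mathsf T}\delta\xi+C\rho|\delta\xi|^2.\tag{13}$$

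**Proof.** See Appendix A.2. ∎

For a fixed initial state, $\Phi$ is therefore nonincreasing once $\Phi\le\alpha_\rho$, and the residuals $R$ are summable. Let $\Phi_k$ be the merit value of the last iterate in MPC step $k$. The next lemma gives three ways to achieve $\Phi_0\le\alpha_\rho$.

**Lemma 2.** *There are constants $c_0$ and $\rho_2\ge\rho_1$ such that, for $\rho\ge\rho_2$ and any $q_0\ge1$, step $k=0$ is well defined with $\Phi_0\le\alpha_\rho$ in each of the following cases.*

*(a) Cold start: $z^0=0$, $\mu^0=0$ and $\rho|\underline x_0|^2\le c_0\alpha_\rho$. Then $\Phi_0\le C\rho|\underline x_0|^2$.*

*(b) Optimal start: $J^*(\underline x_0)\le\alpha_\rho$, $z^0$ is an optimal state trajectory of (2), and $\mu^0=(-\hat E^{\mathsf T}H_v,H_v)$ is evaluated along this solution and its costate. Then $\Phi_0=J^*(\underline x_0)\le C|\underline x_0|^2$.*

*(c) Suboptimal start: $\chi=0$, $\mu^0=0$, $z^0$ is the state trajectory of any admissible control $u^0$ with $J(u^0;\underline x_0)<\beta$, and $\rho$ exceeds a threshold that may depend on the problem and on $(u^0,\underline x_0)$.*

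**Proof.** See Appendix A.3. ∎

### 4.2 Stability results

The term $\lambda(0)^{\mathsf T}\delta\xi$ in (13) has no definite sign. It yields a decrease, however, when the initial state moves along the predicted trajectory. The reason is that the Hamiltonian is nearly constant over the horizon, so the CLF inequality at $\tau=T$ carries over to $\tau=0$.

**Lemma 3.** *There are constants $\gamma\le\frac1{64}$, $\bar c\le\min\{1,T\}$ and $\rho_3\ge\rho_2$ with the following property. Let $\rho\ge\rho_3$, $0\le h\le\bar c/\rho$ and $\rho|\omega|^2\le\bar c\alpha_\rho$, and consider an iterate with $\Phi\le\alpha_\rho$. Then the next iteration with initial state $x(h)+\omega$ has a unique solution, and*
$$\Phi^+\le\Phi-\int_0^hl(x,u)\,d\tau-2\gamma(h\Phi+R)+C\big(\sqrt\Phi\,|\omega|+\rho|\omega|^2\big).\tag{14}$$

**Proof.** See Appendix A.4. ∎

In the main theorem, $x_{F,k}$ denotes the response of the centralized dynamics on $[0,T]$ to the last control computed in step $k$, starting from $\underline x_k$.

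**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There is a constant $\bar\rho\ge\rho_3$ such that the following is true whenever $\rho\ge\bar\rho$, $0<\Delta t\le\bar c/\rho$ and $\Phi_0\le\alpha_\rho$. For every sequence of iteration numbers $q_k\ge1$, all subsequent local OCPs have unique solutions, and*
$$\Phi_{k+1}\le(1-\gamma\Delta t)\Phi_k-\int_{t_k}^{t_{k+1}}l(\underline x,\underline u)\,dt.\tag{15}$$
*The closed loop satisfies*
$$|\underline x(t)|^2\le Ce^{-\gamma t}\Phi_0,\qquad\int_0^\infty l(\underline x,\underline u)\,dt\le\Phi_0.\tag{16}$$
*Moreover, $J^*(\underline x_k)$ and the error $\|x_{F,k}-x_k^*\|_\infty^2$ with respect to any optimal trajectory $x_k^*$ from $\underline x_k$ are bounded by $Ce^{-\gamma t_k}\Phi_0$.*

**Proof.** Assume inductively that $\Phi_k\le\alpha_\rho$. Consider the last iterate of step $k$ and put $S=\Delta t\,\Phi_k+R\le2\Phi_k$. Gronwall's inequality and (8) give
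$$|x_{F,k}(\tau)-x(\tau)|\le C\int_0^\tau|r|\,d\tau'\le C\sqrt{\tau R/\rho},\qquad\tau\in[0,T].\tag{17}$$
Hence $\underline x_{k+1}=x(\Delta t)+\omega$ with
$$\rho|\omega|^2\le C\Delta t\,R\le CS/\rho,\qquad\sqrt{\Phi_k}\,|\omega|\le CS/\sqrt\rho.$$
For large $\bar\rho$, Lemma 3 applies with $h=\Delta t$. By (12), (17) and $|\nabla l|\le M(|x|+|u|)$,
$$\int_0^{\Delta t}|l(x_{F,k},u)-l(x,u)|\,d\tau\le C\sqrt{\Phi_k}\sqrt{\Delta t\,R/\rho}\le CS/\sqrt\rho.$$
The first iterate of step $k+1$ therefore satisfies
$$\Phi^+\le\Phi_k-\int_{t_k}^{t_{k+1}}l(\underline x,\underline u)\,dt-\big(2\gamma-C/\sqrt\rho\big)S.$$
Choose $\bar\rho$ such that $C/\sqrt{\bar\rho}\le\gamma$. Further iterations do not increase $\Phi$, by Lemma 1 with $\delta\xi=0$. This proves (15) and completes the induction.

Thus $\Phi_k\le e^{-\gamma t_k}\Phi_0$, and summing (15) gives the cost bound. The state bound follows from $\|x_{F,k}\|_\infty^2\le C\Phi_k$, which is a consequence of (12) and (17). Together with $m\|u\|^2\le J\le2\Phi_k$, it also gives $J^*(\underline x_k)\le J(u;\underline x_k)\le C\Phi_k$. Finally, the bound (A1) in the appendix, applied to $x_k^*$ and the zero trajectory, yields $\|x_k^*\|_\infty^2\le CJ^*(\underline x_k)$. The error bound follows. ∎

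With the initializations (a) and (b) of Lemma 2, $\Phi_0$ is bounded by a multiple of $|\underline x_0|^2$, so (16) is the usual exponential stability estimate. No stopping test, and hence no global communication, is needed. The constants do not depend on $N$, although $\beta$ bounds the total cost and not the cost per agent.

For input-affine systems, every state with $J^*(\underline x_0)<\beta$ is covered for large $\rho$. For the same terminal cost, this contains the region $\{J^*\le\hat\alpha\}$ certified in [1]. Indeed, in the notation of [1], $\hat\alpha<\beta(1+m_lT/M_V)m_J/M_J$ with $M_J\ge M_V+m_lT$. Also $m_J\le M_V$, because $J^*\le V$ near the origin. Hence $\hat\alpha<\beta$.

**Remark 1.** Suppose that Assumption 1(b) is dropped, that $\{V\le\beta\}$ is bounded, and that the plant reaches only bounded sets from bounded sets in bounded time. Let $B$ be the ball of radius $\max\{|\underline x_0|,\sqrt{\beta/m}\}$. Choose a ball $X$ whose interior contains $\{V\le\beta\}$ and all states reachable from $B$ within unit time. Multiply each $f_i$ by a smooth cutoff in its state arguments that equals one for $x\in X$. The truncated model satisfies Assumptions 1 and 2. Under the conditions of Theorem 1, the cost bound in (16) forces its closed loop to visit $B$ in every interval of unit length. It therefore stays in $X$ and is a trajectory of the true plant. Thus (15) and (16) hold for the true plant if the agents predict with the truncated model.

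### 4.3 Relaxed sampling time condition

The restriction on $\Delta t$ can be removed by moving the initial state between ADMM iterations. Fix an integer $\hat q$ and put $h=\Delta t/\hat q$. Starting from an iterate with $\xi=\underline x_k$ and merit value $\Phi_k$, the modified scheme has two phases.

1. **Prediction.** For $j=0,\dots,\hat q-1$, store the current control on $[0,h)$ as the plant input on $[t_k+jh,t_k+(j+1)h)$, replace $\xi$ by $x(h)$, and perform one iteration (6). Apply the stored input.
2. **Correction.** At time $t_{k+1}$, measure $\underline x_{k+1}$ and set $e=\underline x_{k+1}-\xi$. Perform $\hat q$ iterations (6), adding $e/\hat q$ to $\xi$ before each one.

The last iterate has $\xi=\underline x_{k+1}$ and defines $\Phi_{k+1}$. All additional operations are local.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\Delta t>0$ be arbitrary. There are $\hat\rho,C'>0$, depending only on $(T,m,M,\nu,\beta,\varepsilon)$ and $\Delta t$, with the following property. If $\rho\ge\hat\rho$, $\hat q\ge\rho\Delta t/\bar c$ and $\Phi_0\le\alpha_\rho$, then the modified scheme is well defined and*
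$$\Phi_{k+1}\le e^{-\gamma\Delta t}\Phi_k,\qquad|\underline x(t)|^2\le C'e^{-\gamma t}\Phi_0.$$

**Proof.** Assume $\Phi_k\le\alpha_\rho$ and index the iterates of the prediction phase by $j$. Lemma 3 with $\omega=0$ gives $\Phi^{(j+1)}\le(1-2\gamma h)\Phi^{(j)}-2\gamma R^{(j)}$. Hence
$$\Phi^{(\hat q)}\le e^{-2\gamma\Delta t}\Phi_k,\qquad\sum_{j<\hat q}R^{(j)}\le\frac{\Phi_k}{2\gamma}.$$
The predicted state segments join to a continuous trajectory $\tilde x$ with $\tilde x(t_k)=\underline x_k$ and $|\tilde x|^2\le C\Phi_k$. By (8) and the Cauchy–Schwarz inequality,
$$\int_{t_k}^{t_{k+1}}|\dot{\tilde x}-F(\tilde x,\underline u)|\,dt\le C\sum_{j<\hat q}\sqrt{hR^{(j)}/\rho}\le C\sqrt{\Delta t\,\Phi_k/\rho}.$$
Gronwall's inequality bounds $|\underline x-\tilde x|$ on $[t_k,t_{k+1}]$, and in particular $|e|$, by $C'\sqrt{\Phi_k/\rho}$.

In the correction phase, apply Lemma 3 with step length zero and $\omega=e/\hat q$. This is admissible for large $\hat q$, since $\rho|\omega|^2\le C'\Phi_k/\hat q^2$. As long as the merit value is at most $\Phi_k$, each iteration increases it by at most $C'\Phi_k(\rho^{-1/2}+\hat q^{-1})/\hat q$. Because $\hat q\ge\rho\Delta t/\bar c$, one can choose $\hat\rho$ such that
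$$C'(\rho^{-1/2}+\hat q^{-1})\le e^{-\gamma\Delta t}-e^{-2\gamma\Delta t}.$$
By induction, the merit value is at most $e^{-\gamma\Delta t}\Phi_k$ throughout this phase. The state bound follows from $|\underline x(t)|^2\le C'\Phi_k$ on $[t_k,t_{k+1}]$. ∎

## 5 Example

The regularity hypotheses of [1] can fail for two scalar agents with quadratic costs. Consider
$$\dot x_1=-x_1+u_1,\qquad\dot x_2=-x_2+\cos x_1-1+u_2,$$
with $|u_i|\le1$, $l_i=x_i^2+u_i^2$, $V_i=2x_i^2$ and $T=1$. Assumption 1 holds with $\chi=0$. Taking $u=0$ and using $|\cos x_1-1|\le|x_1|$ gives (3) with $\varepsilon=1$ for every $\beta$. Lemma 2(c) with $u^0=0$ thus makes Theorem 1 applicable to every initial state, for suitable $\rho$ and $\Delta t$.

Optimal controls exist, since the dynamics are input-affine and the cost is convex in $u$. Let $\xi=(0,a)$ with $a\ge2\mathrm e$, and suppose that an optimal control has $u_1=0$. Then $x_2\ge a/\mathrm e-1\ge1$ on $[0,1]$. Changing $u_1$ to $1$ costs agent 1 at most $4$ and lowers $x_2(\tau)$ by
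$$p(\tau)=\int_0^\tau\mathrm e^{t-\tau}\big(1-\cos(1-\mathrm e^{-t})\big)\,dt\in[0,1].$$
The cost of agent 2 falls by at least $2p(1)(2a/\mathrm e-3)$, which exceeds $4$ for large $a$. For such $a$, every optimal control therefore has $u_1\ne0$, and the reflection $(x_1,u_1)\mapsto(-x_1,-u_1)$ gives a second optimal solution.

For each optimal control $u^*$, the function $J(u^*;\cdot)-J^*$ has a minimum at $\xi$. If $J^*$ were differentiable there, both solutions would have the initial costate $\nabla J^*(\xi)$. The canonical equations with $u_i=\operatorname{sat}(-\lambda_i/2)$ are locally Lipschitz, so the two solutions would coincide. Hence $J^*$ is not differentiable at $\xi$, and Assumption 2 of [1] fails.

## 6 Conclusions

Under smoothness, strong convexity in the control and a strict CLF condition, the scheme of [1] is exponentially stabilizing with any number of ADMM iterations, provided that the penalty is large, the sampling is fast and the initial merit value is admissible. Neither convergence of ADMM nor regularity of the optimal solution has to be assumed. A variant with a moving initial state covers arbitrary sampling times.

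The thresholds obtained from the proofs are conservative and are not intended as tuning rules. State constraints, inexact local solutions, and large regions of attraction for systems that are not input-affine are not covered.

## A Appendix

### A.1 Helpful bounds

Let $\rho\ge2$. Since $f$, $l$ and $V$ are separable over the agents, the derivative bounds of Assumption 1 also hold for the stacked functions. A nonnegative function whose Hessian is bounded by $M$ has a Lipschitz square root. In particular, $|\nabla V|^2\le2MV$. Also $|H_y|\le M(|x|+|u|+|\lambda|)$.

Consider two trajectories of (4), generated by $(w,\xi)$ and $(w',\xi')$, and let $\delta$ denote the primed minus the unprimed quantity. Then $|\delta\dot x|\le M(|\delta y|+|\delta u|)$, so
$$\|\delta x\|_\infty^2\le T^{-1}\|\delta x\|^2+2\|\delta x\|\|\delta\dot x\|\le C\|\delta y\|\big(\|\delta y\|+\|\delta u\|\big).\tag{A1}$$
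Gronwall's inequality and the Lipschitz continuity of $\sqrt V$ and $\sqrt l$ give
$$\|\delta x\|_\infty\le C(|\delta\xi|+\|\delta w\|),\qquad J'\le2J+C\big(\|\delta y\|^2+\|\delta u\|^2\big).\tag{A2}$$

**Expansion of the cost.** Fix $(\xi,z^-,\mu^-)$ and write $G=J_\rho(\cdot,z^-,\mu^-;\xi)$. For any $w\in\mathcal W$, define $g$ and $\lambda$ by (9), and put $\Lambda=1+\|\lambda\|_\infty$. By Gronwall's inequality,
$$\|\lambda\|_\infty^2\le C(J+\|g\|^2).\tag{A3}$$
Writing $l=H-\lambda^{\mathsf T}\dot x$ along both trajectories and integrating by parts yields
$$\delta J=\lambda(0)^{\mathsf T}\delta\xi+\langle g,\delta y\rangle+\langle H_v-g_v,\delta v\rangle+\langle H_u,\delta u\rangle+Q.\tag{A4}$$
Here $Q$ is the first-order Taylor remainder of $V$ plus the integrated remainder of $H(\cdot,\cdot,\lambda)$. The Hessian of $H$ in $(y,u)$ is bounded by $M\Lambda$, so (A1) gives $|Q|\le C\Lambda(\|\delta y\|^2+\|\delta u\|^2)$. If $\chi\|\lambda\|_\infty\le m/2$, then $H_{uu}\succeq\frac m2I$. In this case there is a constant $C_Q$ with
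$$Q\ge\tfrac m4\|\delta u\|^2-C\Lambda\|\delta y\|\big(\|\delta y\|+\|\delta u\|\big)\ge\tfrac m8\|\delta u\|^2-C_Q\Lambda^2\|\delta y\|^2.\tag{A5}$$

**Solvability of the local OCPs.** By (A2) and (A4), $G$ is continuous and differentiable relative to $\mathcal W$, with gradient $\nabla G=(H_u,H_v-g_v)$. Every minimizer therefore satisfies
$$H_v=g_v,\qquad\langle H_u,u'-u\rangle\ge0\quad\text{for all admissible }u'.\tag{A6}$$
Call $w$ *tame* if $\chi\|\lambda\|_\infty\le m/2$ and $C_Q\Lambda^2\le\rho/4$. For tame $w$ and all $w'\in\mathcal W$, (A4) and (A5) give
$$G(w')-G(w)\ge\langle\nabla G(w),\delta w\rangle+\tfrac m8\|\delta u\|^2+\tfrac\rho4\|\delta y\|^2.\tag{A7}$$
In particular, a tame point that satisfies (A6) is the unique minimizer of $G$.

**Lemma 4.** *If some nonempty sublevel set of $G$ consists of tame points, then $G$ has exactly one minimizer.*

**Proof.** Any minimizer lies in the sublevel set, so only existence has to be shown. This is immediate if the level equals $\inf G$. Otherwise, note that $G$ is continuous and bounded below on the complete space $\mathcal W$. Ekeland's principle [16] provides points $w_n$ with $G(w_n)\to\inf G$ and $G(w')\ge G(w_n)-\|w'-w_n\|/n$ for all $w'$. Since $\mathcal W$ is convex, $\langle\nabla G(w_n),w'-w_n\rangle\ge-\|w'-w_n\|/n$. For large $n$, the point $w_n$ is tame, and (A7) yields
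$$c\|w_j-w_n\|^2\le G(w_j)-G(w_n)+\|w_j-w_n\|/n.$$
Thus $(w_n)$ is a Cauchy sequence, and its limit minimizes $G$. ∎

**Bounds for iterates.** An iterate has $g=\mu-\rho s$ and $E^{\mathsf T}\mu=0$, so $g_x=-\hat E^{\mathsf T}g_v-\rho E^{\mathsf T}s$. With (A6), this eliminates the multiplier from the adjoint equation:
$$\dot\lambda=-E^{\mathsf T}H_y-\rho E^{\mathsf T}s,\qquad\mu_v=H_v+\rho s_v,\qquad\mu_x=-\hat E^{\mathsf T}\mu_v.\tag{A8}$$
Gronwall's inequality gives the first of the bounds
$$\|\lambda\|_\infty^2+\|\dot\lambda\|^2+\|\mu\|^2\le C(J+\rho R),\qquad\|x\|_\infty^2\le C(J+R).\tag{A9}$$
The second follows from (8) and (A1), by comparison with the zero trajectory. Finally, $L=J-\langle\mu,r\rangle+\frac\rho2\|r\|^2$. Hence there is a constant $C_0$ with
$$|L-J|\le C\big(\sqrt J+\sqrt{\rho R}\big)\sqrt{R/\rho}+R/2\le J/\rho+C_0R.\tag{A10}$$

### A.2 Proof of Lemma 1

Put $b=R+\rho|\delta\xi|^2$ and $\sigma=\rho^{-1}+b$. Steps 1 and 2 assume only that
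$$J\le\beta,\qquad\sigma+\chi^2(J+\rho b)\le\sigma_0\tag{A11}$$
for a sufficiently small constant $\sigma_0\le1$. Their constants do not depend on $K,\theta,\eta$, which are chosen in Step 3.

**Step 1: the next iterate.** By (A9), $\|\lambda\|_\infty^2\le C(J+\rho b)$. Any adjoint state with a bound of this form satisfies
$$\Lambda^2\le C\rho\sigma,\qquad\chi^2\|\lambda\|_\infty^2\le C\sigma_0,\tag{A12}$$
which implies tameness for small $\sigma_0$. In particular, $w$ is tame.

Let $G^+=J_\rho(\cdot,z,\mu;\xi+\delta\xi)$. For any $w'$, (A4) and (A6) give
$$G^+(w')-L=\lambda(0)^{\mathsf T}\delta\xi+\rho\langle r-s,\delta y\rangle+\langle H_u,\delta u\rangle+\tfrac\rho2\|\delta y\|^2+Q,\tag{A13}$$
where $\rho\|r-s\|=\sqrt{\rho R}$. For $w'=w$, one has $\delta u=0$, $\|\delta y\|\le C|\delta\xi|$ and $|Q|\le C\rho|\delta\xi|^2$. Young's inequality then yields
$$G^+(w)\le L+\lambda(0)^{\mathsf T}\delta\xi+\tfrac18R+C\rho|\delta\xi|^2.\tag{A14}$$
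Now let $G^+(w')\le G^+(w)$. Combining (A5), (A6), (A13) and (A14) gives
$$\tfrac m8\|\delta u\|^2+\tfrac\rho4\|\delta y\|^2\le\sqrt{\rho R}\,\|\delta y\|+Cb,$$
and thus $\|\delta u\|^2+\rho\|\delta y\|^2\le Cb$. By (A2), $J'\le2J+Cb$. By (A9), the function $g'=\mu-\rho(r+\delta y)$ associated with $w'$ and $G^+$ satisfies $\|g'\|^2\le C(J+\rho b)$. Hence (A3) gives $\|\lambda'\|_\infty^2\le C(J+\rho b)$, and $w'$ is tame for $G^+$.

By Lemma 4, the next iterate exists and is unique. It satisfies (A12) and $R^+=\rho\|r+\delta y\|^2\le Cb$. The updates (6) give $L^+=G^+(w^+)-\frac12R^++\frac32\rho\|r^+\|^2$. With (A14),
$$L^+-L\le\lambda(0)^{\mathsf T}\delta\xi+\tfrac18R-\tfrac12R^++\tfrac32\rho\|r^+\|^2+C\rho|\delta\xi|^2.\tag{A15}$$

**Step 2: the residuals.** From now on, $\delta$ denotes the new iterate minus the old one. Apply (A4)–(A6) at each iterate, with the other as comparison trajectory, and add the results. By (A12),
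$$-\langle\delta g,\delta y\rangle+\tfrac m4\|\delta u\|^2\le\delta\lambda(0)^{\mathsf T}\delta\xi+C\rho\sigma\|\delta y\|^2.$$
Here $\delta g=-\rho(r^++\delta s)$ and $\delta y=s^++\delta r$. Since $r$ and $r^+$ are orthogonal to $s$ and $s^+$,
$$-2\langle\delta g,\delta y\rangle=R^+-R+\rho\|\delta r\|^2+\rho\|\delta s\|^2.$$
Put $D=\rho\|\delta r\|^2+\rho\|\delta s\|^2+\frac m2\|\delta u\|^2$. Then $\rho\|\delta y\|^2\le R^++D$, so for small $\sigma_0$,
$$R^+-R+\tfrac12D\le C\sigma R^++2\|\delta\lambda\|_\infty|\delta\xi|.\tag{A16}$$

Next, subtract the relations (A8) for the two iterates. One has $|\delta H_y|\le M|\delta\lambda|+M\Lambda(|\delta y|+|\delta u|)$ and, by (A1), $|\delta\lambda(T)|\le C(\|\delta y\|+\|\delta u\|)$. Gronwall's inequality gives
$$\|\delta\lambda\|_\infty+\|\delta\mu\|\le C\rho\|\delta s\|+C\Lambda\big(\|\delta y\|+\|\delta u\|\big).$$
Since $\delta\mu=-\rho r^+$, squaring and using (A12) yields
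$$\rho^{-1}\|\delta\lambda\|_\infty^2+\rho\|r^+\|^2\le C(D+\sigma R^+).$$
Insert this lower bound for $D$ in (A16) and absorb $\|\delta\lambda\|_\infty$ by Young's inequality. Because $R^+\le C$, there are constants $c_2,C_2$ such that
$$R^+-R\le-c_2\rho\|r^+\|^2+C_2(\rho^{-1}+R)R^++C_2\rho|\delta\xi|^2.\tag{A17}$$

**Step 3: choice of the constants.** Set
$$K_0=\max\Big\{C_0+1,\frac3{2c_2}\Big\},\qquad K=K_0+\frac14,\qquad\theta=\frac1{8C_2},$$
$$\eta=e^{-\beta/\theta}\min\Big\{\frac{\sigma_0}3,\frac1{8K_0C_2}\Big\},\qquad\rho_1=\frac1\eta,\qquad c_1=\frac{\sigma_0}{12+3\beta}.$$
Then (A9) and (A10) give (12). More precisely,
$$\Phi\ge(1-\rho^{-1})J+R+\theta\ln(1+R/\eta).$$
Let $\Phi\le\alpha_\rho$ and $\rho|\delta\xi|^2\le c_1\alpha_\rho$. It follows that
$$J\le\min\{\beta,2\alpha_\rho\},\qquad b\le2\alpha_\rho,\qquad\rho^{-1}+R\le\eta+R\le\eta e^{\beta/\theta}.$$
Each of $\rho^{-1}+R$, $\rho|\delta\xi|^2$ and $\chi^2(J+\rho b)\le4\chi^2\rho\alpha_\rho$ is therefore at most $\sigma_0/3$. Thus (A11) holds. By (A17) and the concavity of the logarithm,
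$$K_0(R^+-R)\le-\tfrac32\rho\|r^+\|^2+\tfrac18R^++C\rho|\delta\xi|^2,$$
$$\theta\ln\frac{\eta+R^+}{\eta+R}\le\theta\,\frac{R^+-R}{\eta+R}\le\tfrac18R^++C\rho|\delta\xi|^2.$$
Add these two bounds and the remaining term $\frac14(R^+-R)$ to (A15). All terms in $R^+$ and $r^+$ cancel, which leaves (13). ∎

### A.3 Proof of Lemma 2

By Lemma 1, it suffices to consider the first iteration.

(a) Here $G=J+\frac\rho2\|y\|^2$, and (A2) gives $G(0)\le C\rho|\underline x_0|^2$. On the set $\{G\le G(0)\}$, (A3) yields $\|\lambda\|_\infty^2\le C\rho^2|\underline x_0|^2\le Cc_0\rho\alpha_\rho$. By (11), these points are tame for small $c_0$ and large $\rho_2$. Lemma 4 applies, and (12) gives $\Phi\le CG(0)\le C\rho|\underline x_0|^2$. This is at most $\alpha_\rho$ for small $c_0$.

(b) The costate of the optimal solution $(x^*,u^*)$ solves $\dot\lambda^*=-E^{\mathsf T}H_y$ with $\lambda^*(T)=\nabla V(x^*(T))$. Hence $\|\lambda^*\|_\infty^2\le C\alpha_\rho$. At $w^*=(u^*,\hat Ex^*)$, one has $g=\mu^0$, and $\lambda^*$ solves (9). The definition of $\mu^0$ and the first-order condition for (2) give (A6). By (11), $w^*$ is tame for large $\rho_2$, so it is the unique minimizer. The iteration is stationary with $R=0$ and $\Phi=J^*(\underline x_0)$. The control $u=0$ shows that $J^*(\underline x_0)\le C|\underline x_0|^2$.

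(c) Here $G=J+\frac\rho2\|y-Ez^0\|^2$. Its infimum $\psi(\rho)$ is nondecreasing in $\rho$ and at most $J(u^0;\underline x_0)$, so it converges as $\rho\to\infty$. Moreover, $G\ge\psi(\rho/2)+\frac\rho4\|y-Ez^0\|^2$. On the set $\{G\le\psi(\rho)+1/\rho\}$, it follows that $J\le\beta+1$ and
$$\rho\|y-Ez^0\|^2\le4\big(\psi(\rho)-\psi(\rho/2)+1/\rho\big)\to0.$$
By (A3), $\Lambda^2=o(\rho)$ uniformly on this set. Since $\chi=0$, Lemma 4 applies for large $\rho$. The minimizer has $J\le J(u^0;\underline x_0)$ and $R\to0$. By (12), $\limsup_{\rho\to\infty}\Phi\le J(u^0;\underline x_0)<\beta=\lim_{\rho\to\infty}\alpha_\rho$. ∎

### A.4 Proof of Lemma 3

By Appendix A.2, the iterate is tame and $J\le\beta$. In particular, $\Lambda^2\le C\rho$ and $H_{uu}\succeq\frac m2I$.

**Step 1: approximate conservation of the Hamiltonian.** By (A6) and convexity, $u(\tau)$ minimizes $H(y,\cdot,\lambda)$ over $U$ for almost every $\tau$. Let $\bar u(\tau)$ minimize $H(Ex,\cdot,\lambda)$ over $U$. Strong convexity, $0\in U$ and (8) imply
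$$|u|\le C(|x|+|\lambda|),\qquad|u-\bar u|\le C|\lambda||r|\le C\sqrt\rho\,|r|.\tag{A18}$$
Define $\mathcal H(x,\lambda)=\min_{u\in U}H(Ex,u,\lambda)$. On the open set where $\chi|\lambda|<m$, the minimizer is unique and continuous. By the envelope theorem, $\mathcal H$ is continuously differentiable there, with $\mathcal H_x=E^{\mathsf T}H_y(Ex,\bar u,\lambda)$ and $\mathcal H_\lambda=F(x,\bar u)$. From (8), (A8) and (A18),
$$\|\dot x-\mathcal H_\lambda\|\le C\sqrt R,\qquad\|\dot\lambda+\mathcal H_x\|\le C\rho\big(\|r\|+\|s\|\big)\le C\sqrt{\rho R}.$$
By (12) and (A18), $\|x\|+\|\bar u\|\le C\sqrt\Phi$. With (A9), this gives $\|\mathcal H_\lambda\|\le C\sqrt\Phi$ and $\|\mathcal H_x\|\le C\sqrt{\rho\Phi}$. Since
$$\frac d{d\tau}\mathcal H(x,\lambda)=\mathcal H_x^{\mathsf T}(\dot x-\mathcal H_\lambda)+\mathcal H_\lambda^{\mathsf T}(\dot\lambda+\mathcal H_x),$$
the total variation of $\mathcal H$ along the iterate is at most $C\sqrt{\rho R\Phi}$.

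**Step 2: sign of the Hamiltonian.** By (8), (A8) and (A18),
$$|\dot x|+|\dot\lambda|\le C\big(|x|+|\lambda|+|r|+\rho|s|\big),\qquad|\lambda(T)|\le M|x(T)|.$$
Gronwall's inequality, applied backward from $T$, gives $\|x\|_\infty+\|\lambda\|_\infty\le C(|x(T)|+\sqrt{\rho R})$. With (A18) and (12), it follows that $\Phi\le C(|x(T)|^2+\rho R)$. Since $V(x(T))\le J\le\beta$, Assumption 2 yields
$$\mathcal H(x(T),\lambda(T))\le-\varepsilon|x(T)|^2\le-c\Phi+C\rho R.$$
Step 1 and Young's inequality now give a constant $c_3$ with
$$\mathcal H(x(\tau),\lambda(\tau))\le-c_3\Phi+C\rho R,\qquad\tau\in[0,T].\tag{A19}$$

**Step 3: motion of the initial state.** Put $P=\Phi+\rho R$ and $S=h\Phi+R$. Because $\rho h\le1$, one has $hP\le S\le2\Phi$. By (A9), $\|x\|_\infty+\|\lambda\|_\infty+\|\dot\lambda\|\le C\sqrt P$. Also $|\dot x|\le C(|x|+|\lambda|+|r|)$ and $\int_0^h|r|\,d\tau\le\sqrt{hR/\rho}$. Therefore
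$$\int_0^h|\dot x|\,d\tau\le C\sqrt{hS},\qquad\int_0^h|\dot\lambda|\,d\tau\le C\sqrt S,\qquad\int_0^h|\lambda||r|\,d\tau\le\frac{CS}{\sqrt\rho}.\tag{A20}$$
The minimizing property of $u$ gives
$$\lambda^{\mathsf T}\dot x+l(x,u)\le H(y,\bar u,\lambda)\le\mathcal H(x,\lambda)+C|\lambda||r|.$$
Integrate this over $[0,h]$. By (A20), replacing $\lambda(\tau)$ with $\lambda(0)$ on the left causes an error of at most $C\sqrt h\,S\le CS/\sqrt\rho$. With (A19),
$$\lambda(0)^{\mathsf T}(x(h)-\xi)\le-\int_0^hl(x,u)\,d\tau-c_3h\Phi+C\big(\rho h+\rho^{-1/2}\big)S.$$

Let $\delta\xi=x(h)-\xi+\omega$. By (A20), $\rho|\delta\xi|^2\le C\rho hS+2\rho|\omega|^2\le C\bar c\alpha_\rho$, so Lemma 1 applies for small $\bar c$. By (A9) and Young's inequality,
$$|\lambda(0)||\omega|\le\tfrac1{16}R+C\big(\sqrt\Phi\,|\omega|+\rho|\omega|^2\big).$$
Substituting these estimates in (13) yields
$$\Phi^+\le\Phi-\int_0^hl\,d\tau-c_3h\Phi-\tfrac1{16}R+C\big(\rho h+\rho^{-1/2}\big)S+C\big(\sqrt\Phi\,|\omega|+\rho|\omega|^2\big).$$
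Set $\gamma=\frac14\min\{c_3,\frac1{16}\}$, and choose $\bar c$ and $\rho_3$ such that $C(\bar c+\rho_3^{-1/2})\le2\gamma$. This proves (14). ∎
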